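\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}{Assumptions}

\title{A Short Proof of the Test Error Bounds\\
for Distributed Stochastic Subgradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Test Error bounds of Richards and Rebeschini for
distributed stochastic subgradient descent (Distributed SGD) with convex and
Lipschitz losses. For smooth losses, the existing proof performs a variance
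analysis of the network-averaged iterate, and then corrects for the fact that
gradients are computed elsewhere. We show that this analysis can be omitted.
The sampled losses, evaluated \emph{after} the gradient step, obey a regret
bound with no noise term, and Lipschitz continuity converts them into the
empirical risk at any node. Generalisation follows from a recursion that holds
on every sample path. The resulting bound implies the original one, constants
included. It has no separate variance term, no term quadratic in the inverse
spectral gap, and no logarithm of the time horizon. The same regret bound also
covers non-smooth losses.
\end{abstract}

\section{Introduction}

In multi-agent learning, independent samples from an unknown distribution are
divided among the nodes of a graph. Each node seeks a model that predicts about
as well as one trained on all of the samples, but it may only talk to its
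neighbours. A basic method for this task alternates local stochastic gradient
steps with local averaging \citep{NO09,RNV10}.

\citet{RR18} proved that this method needs neither constraints nor penalties:
choosing the step size and the stopping time according to the graph is enough
to attain centralised rates, up to logarithms. Their main theorem bounds the
expected excess risk at every node for convex, Lipschitz, and smooth losses.
Its delicate feature is that the price of decentralisation vanishes with the
dispersion $\kappa$ of the stochastic gradients. The usual subgradient argument
only sees the Lipschitz constant, and misses this. Their proof therefore adapts
the analysis of smooth SGD by \citet{DGSX12} to the average of the iterates over
the network. No agent computes a gradient at this average, and much of the
proof goes into controlling the resulting errors.

Later work has extended and sharpened the two halves of the theorem. On the
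statistical side, \citet{LB24} obtain the same generalisation bound for another
protocol, with a recursion similar to that of \citet{RR18}; \citet{ZL25} relax
the Lipschitz and smoothness assumptions; and \citet{W26} study bounds in high
probability. On the optimisation side, \citet{K20} and \citet{TKS26} give refined
rates for the network average through second-moment consensus estimates. We
know of no earlier proof of the smooth theorem that avoids a variance analysis
of the network average.

\subsection{Contributions}

This paper gives such a proof. Its starting point is that a stochastic gradient
step is an exact gradient step on the loss that was sampled. If this loss is
evaluated after the step, the inequality for deterministic gradient descent
applies, and it telescopes over time and over the network. The value so
obtained is a biased estimate of the risk, because the step has already seen
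the sample. However, the updated point is within $\eta\kappa$, in expectation,
of a point that has not seen it, where $\eta$ is the step size. The bias thus
costs no more than one extra term in the series that bounds the disagreement
between agents, and that series has to be summed in any case.

The individual tools are known. The inequality for one smooth gradient step is
classical \citep[e.g.,][Lemma 2.3]{BT09}. The sum of the agents' squared
distances to a minimiser is the potential used for subgradient methods by
\citet{RNV10}; see \citet{Y13} for regret bounds in this setting. We bound
disagreement by unrolling the updates, following \citet{NO09} and \citet{DAW12},
and we centre the gradients as \citet{RR18} do. For generalisation we use the
non-expansiveness argument of \citet{HRS16} together with leave-one-out
stability \citep{BE02}, in the averaged form used by \citet{SK22} and, for
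decentralised gradient descent, by \citet{TT23}. What we add is the treatment of
the bias described above, which lets these tools deliver the whole theorem.

In summary, we obtain the following.
\begin{enumerate}
\item \textbf{Optimisation without a variance analysis.} The network average,
its second-moment deviation bound, the splitting of the gradient error into
noise and mismatch, and the associated use of Young's inequality all disappear.
Two applications of Lipschitz continuity take their place.
\item \textbf{Stability on every sample path.} Summing over the data points
before running the recursion removes the resampled data, the conditional
expectations, and the matrix powers from the stability argument.
\item \textbf{A stronger statement.} The smooth bound has three terms, needs
only a first-moment condition on the gradients, and is never larger than the
original. It gives the rate $O(1/\sqrt{nm})$, with no logarithmic factor, for
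$n$ agents holding $m$ samples each.
\end{enumerate}

Sections \ref{sec:setting} and \ref{sec:algorithm} describe the problem and the
algorithm. Section \ref{sec:results} states the Test Error bounds, and Section
\ref{sec:errors} states the estimates behind them. Section \ref{sec:conclusion}
concludes. Appendices \ref{app:gen} and \ref{app:opt} contain the proofs, which
use no result of \citet{RR18}. Appendix \ref{app:example} concerns the
definition of the spectral gap, and is not needed for the proofs.

\section{Multi-Agent Learning}
\label{sec:setting}

The agents are the vertices $V=[n]$ of a graph, with $n\ge2$. Agent $v$ holds
observations $Z_{v,1},\dots,Z_{v,m}$, and all $nm$ observations are independent
copies of a random element $Z$ of a space $\mathcal{Z}$. Throughout, the loss
$\ell(\,\cdot\,,z):\R^d\to\R$ is convex and $L$-Lipschitz in the Euclidean norm
for each $z\in\mathcal{Z}$. The Test Risk, assumed finite, and the local and
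global empirical risks are
\[
 r(x):=\E\,\ell(x,Z),\qquad
 R_v(x):=\frac1m\sum_{k=1}^m\ell(x,Z_{v,k}),\qquad
 R(x):=\frac1n\sum_{v\in V}R_v(x).
\]
Let $x^\star$ minimise $r$, and let $X^\star$, a function of the data, minimise
$R$. We have $\E R(X^\star)\le\E R(x^\star)=r(x^\star)$. Since $r$ is convex,
any bounded random vectors $W^1,\dots,W^t$ therefore satisfy the familiar
decomposition \citep{HRS16}
\begin{equation}
\label{eq:split}
 \underbrace{\E\,r\Big(\frac1t\sum_{s=1}^tW^s\Big)-r(x^\star)}_{\text{Test Error}}
 \le\frac1t\sum_{s=1}^t\Big(
 \underbrace{\E[r(W^s)-R(W^s)]}_{\text{Generalisation Error}}
 +\underbrace{\E[R(W^s)-R(X^\star)]}_{\text{Optimisation Error}}\Big).
\end{equation}

\section{Distributed Stochastic Subgradient Descent}
\label{sec:algorithm}

Let $P$ be a doubly stochastic matrix whose off-diagonal entries vanish outside
the edges of the graph. Let the indices $\{K_w^{s+1}\}_{w\in V,s\ge1}$ be uniform
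on $[m]$, independent of each other and of the data. At step $s$, agent $w$
samples the loss $f_w^s:=\ell(\,\cdot\,,Z_{w,K_w^{s+1}})$. Distributed SGD with
step size $\eta>0$ starts from $X_v^1=0$ for all $v$ and iterates
\begin{equation}
\label{eq:algorithm}
 g_w^s\in\partial f_w^s(X_w^s),\qquad
 Y_w^s:=X_w^s-\eta g_w^s,\qquad
 X_v^{s+1}:=\sum_{w\in V}P_{vw}Y_w^s .
\end{equation}
Lipschitz continuity gives $\|g_w^s\|\le L$.

We record two consequences of the definition. First, by convexity, every
$x\in\R^d$ satisfies
\begin{equation}
\label{eq:step}
 2\eta\big(f_w^s(X_w^s)-f_w^s(x)\big)
 \le2\eta\langle g_w^s,X_w^s-x\rangle
 =\|X_w^s-x\|^2-\|Y_w^s-x\|^2+\eta^2\|g_w^s\|^2 .
\end{equation}
Second, let $\F_s$ be generated by the data and the indices drawn before step
$s$, so that $X^\star$ and all $X_v^s$ are $\F_s$-measurable. Averaging over the
indices of step $s$ gives
\begin{equation}
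\label{eq:sampling}
 \frac1n\sum_{w\in V}\E f_w^s(U)=\E R(U)
 \qquad\text{for every integrable, $\F_s$-measurable $U$.}
\end{equation}

\section{Results}
\label{sec:results}

We treat smooth losses in Section \ref{sec:smooth} and non-smooth losses in
Section \ref{sec:nonsmooth}. In both cases the graph enters through the single
quantity
\[
 \tau:=2+\max_{u,w\in V}\sum_{k\ge1}\|P_u^k-P_w^k\|_1 ,
\]
where $P_u^k$ is row $u$ of $P^k$. Let $\sigma_2(P)$ be the operator norm of
$P-\frac1n\mathbf{1}\mathbf{1}^\top$, and assume that $\sigma_2(P)<1$.

\begin{proposition}[Dependence on the spectral gap]
\label{prop:gap}
We have $\displaystyle\tau\le\frac{2+\log n}{1-\sigma_2(P)}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:network}.
\end{proof}

\begin{remark}[Meaning of $\sigma_2$]
\citet{RR18} define $\sigma_2(P)$ as the second largest modulus of an
eigenvalue, which agrees with our definition when $P$ is symmetric or, more
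generally, normal. Their proof and ours use it only through the inequality
$\|P_v^k-\frac1n\mathbf{1}^\top\|\le\sigma_2(P)^k$, so ours applies whenever
theirs does. For general $P$ the theorem is false if eigenvalues are used, as
Appendix \ref{app:example} shows.
\end{remark}

\subsection{Smooth Losses}
\label{sec:smooth}

A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Let
$\kappa\ge0$ be such that for each $s\ge1$ there is an $\F_s$-measurable vector
$c^s$ with
\begin{equation}
\label{eq:kappa}
 \E\|g_w^s-c^s\|\le\kappa\qquad\text{for all }w\in V.
\end{equation}
The choice $c^s=0$, $\kappa=L$ is always available, with or without smoothness.

\begin{theorem}[Test Error for smooth losses]
\label{thm:smooth}
Let each $\ell(\,\cdot\,,z)$ be convex, $L$-Lipschitz, and $\beta$-smooth.
Suppose that \eqref{eq:kappa} holds, that $\E\|X^\star\|^2\le G^2$, and that
$\eta\beta\le1$. For all $v\in V$ and $t\ge1$,
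\[
 \E\,r\Big(\frac1t\sum_{s=1}^tX_v^{s+1}\Big)-r(x^\star)
 \le\underbrace{\frac{\eta L^2(t+1)}{nm}}_{\text{Generalisation}}
 +\underbrace{\frac{G^2}{2\eta t}+\eta\kappa L\tau}_{\text{Optimisation}} .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

The main theorem of \citet{RR18} follows by comparing terms.

\begin{corollary}[Theorem of Richards and Rebeschini]
\label{cor:original}
Let each $\ell(\,\cdot\,,z)$ be convex, $L$-Lipschitz, and $\beta$-smooth. Let
$\|X^\star\|\le G$ and $\eta=1/(\beta+1/\rho)$ with $\rho>0$. Suppose that for
all $v$ and $s$,
\[
 \E\|g_v^s-\nabla R_v(X_v^s)\|^2\le\sigma^2,\qquad
 \E\Big\|g_v^s-\frac1n\sum_{w\in V}\nabla R_w(X_w^s)\Big\|^2\le\kappa^2 .
\]
For all $v\in V$ and $t\ge1$, with $\Lambda:=\log((t+1)\sqrt n)/(1-\sigma_2(P))$,
\[
 \E\,r\Big(\frac1t\sum_{s=1}^tX_v^{s+1}\Big)-r(x^\star)
 \le\frac{\eta L^2(t+1)}{nm}+\frac\rho2\sigma^2+\frac{G^2}{2\eta t}
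 +3\eta\kappa\Lambda\Big(L+\frac32\eta\beta(3+\beta\rho)\kappa\Lambda\Big).
\]
\end{corollary}
\begin{proof}
We have $\eta\beta<1$, and Jensen's inequality gives \eqref{eq:kappa} with
$c^s=\frac1n\sum_w\nabla R_w(X_w^s)$. Since
$2+\log n\le3\log2+\frac32\log n$, Proposition \ref{prop:gap} gives
$\tau\le3\Lambda$. Theorem \ref{thm:smooth} now yields the claim, even without
the terms in $\sigma^2$ and $\Lambda^2$.
\end{proof}

\begin{corollary}[Implicit regularisation for smooth losses]
\label{cor:rate}
Under the assumptions of Theorem \ref{thm:smooth}, with $G>0$, take
$\eta=\min\{1/\beta,\,G/(L\tau\sqrt{nm})\}$ and
$t=\lceil G\sqrt{nm}/(\eta L)\rceil$. Then the Test Error is at most
$3GL/\sqrt{nm}$.
\end{corollary}
\begin{proof}
Take $\kappa=L$. In units of $GL/\sqrt{nm}$, the three terms of Theorem
\ref{thm:smooth} are at most $1+2/(\tau nm)\le3/2$, $1/2$, and $1$.
\end{proof}

\subsection{Non-Smooth Losses}
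\label{sec:nonsmooth}

Without smoothness we work under the conditions of \citet{RR18}, the second of
which we need only for balls.

\begin{assumptions}
\label{ass}
There are constants $C\le B$ and $D\ge0$ with the following properties.
\begin{enumerate}
\item[(a)] For all $x$ and $z$, we have $\ell(0,z)\le B$ and $\ell(x,z)\ge C$.
\item[(b)] For all $z_1,\dots,z_{nm}$ and $A\ge0$, with independent uniform
signs $\varepsilon_i$,
\[
 \E\sup_{\|x\|\le A}\frac1{nm}\sum_{i=1}^{nm}\varepsilon_i\ell(x,z_i)
 \le\frac{DA}{\sqrt{nm}} .
\]
\end{enumerate}
\end{assumptions}

\begin{theorem}[Test Error for non-smooth losses]
\label{thm:nonsmooth}
Let each $\ell(\,\cdot\,,z)$ be convex and $L$-Lipschitz. Suppose that
Assumptions \ref{ass} hold and that $\E\|X^\star\|^2\le G^2$. For all $\eta>0$,
$v\in V$, and $t\ge1$,
\[
 \E\,r\Big(\frac1t\sum_{s=1}^tX_v^{s}\Big)-r(x^\star)
 \le\underbrace{2D\sqrt{\frac{(t-1)(\eta^2L^2+2\eta(B-C))}{nm}}}_{\text{Generalisation}}
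 +\underbrace{\frac{G^2}{2\eta t}+\eta L^2\tau}_{\text{Optimisation}} .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

The non-smooth theorem of \citet{RR18} is this inequality with
$\frac{19}2\log(t\sqrt n)/(1-\sigma_2(P))$ in place of $\tau$. It follows from
Proposition \ref{prop:gap}, because $2+\log n\le\frac{19}4\log n$ for $n\ge2$.
The choice $\eta=1/(\tau(nm)^{1/3})$ and $t=\lceil\tau(nm)^{2/3}\rceil$ makes each
term $O((nm)^{-1/3})$.

\section{Generalisation and Optimisation Error Bounds}
\label{sec:errors}

We now state the estimates that are inserted into \eqref{eq:split}.

\subsection{Generalisation Error Bounds}

For smooth losses, we compare the algorithm with the $nm$ runs that each ignore
one observation. At a given node and step, exactly one of these runs skips its
update. The sum of the $nm$ deviations therefore grows by at most $\eta L$ per
step, whichever indices are drawn.

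\begin{lemma}[Generalisation Error for smooth losses]
\label{lem:gensmooth}
If each $\ell(\,\cdot\,,z)$ is $\beta$-smooth and $\eta\beta\le2$, then for all
$v\in V$ and $s\ge1$,
\[
 \E[r(X_v^s)-R(X_v^s)]\le\frac{2\eta L^2(s-1)}{nm}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:gensmooth}.
\end{proof}

For non-smooth losses, the argument that \citet{RR18} adapt from \citet{LCR16}
is already brief, and we keep it.

\begin{lemma}[Generalisation Error for non-smooth losses]
\label{lem:gennonsmooth}
Under Assumptions \ref{ass}, for all $v\in V$ and $s\ge1$,
\[
 \E[r(X_v^s)-R(X_v^s)]\le\frac{2DA_s}{\sqrt{nm}},\qquad
 A_s:=\sqrt{(s-1)(\eta^2L^2+2\eta(B-C))}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:gennonsmooth}.
\end{proof}

\subsection{Optimisation Error Bounds}

Both bounds come from one regret inequality. In the smooth case we use it for
the sampled losses at the updated points $Y_w^s$, and in the non-smooth case for
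those at the points $X_w^s$.

\begin{lemma}[Optimisation Error for smooth losses]
\label{lem:optsmooth}
Under the assumptions of Theorem \ref{thm:smooth}, for all $v\in V$ and $t\ge1$,
\[
 \frac1t\sum_{s=1}^t\E[R(X_v^{s+1})-R(X^\star)]\le\frac{G^2}{2\eta t}+\eta\kappa L\tau .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:optsmooth}.
\end{proof}

\begin{lemma}[Optimisation Error for non-smooth losses]
\label{lem:optnonsmooth}
If $\E\|X^\star\|^2\le G^2$, then for all $v\in V$ and $t\ge1$,
\[
 \frac1t\sum_{s=1}^t\E[R(X_v^{s})-R(X^\star)]\le\frac{G^2}{2\eta t}+\eta L^2\tau .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:optnonsmooth}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The smooth Test Error bound for Distributed SGD follows from two inequalities
that hold on every sample path, one for regret and one for stability, together
with a first-moment bound on the disagreement between agents. Only the last of
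these depends on the graph.

The argument uses the convexity, Lipschitz continuity, and smoothness of each
sampled loss, all of which the theorem assumes. It does not cover the general
stochastic oracles that \citet{RR18} treat in their appendix. Nor does it show
the reduction of the variance by a factor $n$ that is known for the
Optimisation Error of the network average \citep{K20}. Whether an equally short
argument can capture that effect is a natural next question.

\appendix

\section{Proofs of Generalisation and Test Error Bounds}
\label{app:gen}

\subsection{Proof of Lemma \ref{lem:gensmooth}}
\label{app:gensmooth}

If $f$ is convex and $\beta$-smooth and $\eta\beta\le2$, then
$x\mapsto x-\eta\nabla f(x)$ is $1$-Lipschitz. Indeed, for $f\in C^2$ the Jacobian
$I-\eta\nabla^2f$ is symmetric with spectrum in $[-1,1]$. The general case
follows by mollifying $f$: this preserves both hypotheses, and the mollified
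gradients converge pointwise to $\nabla f$.

For $i\in V\times[m]$, let $X_w^{s,i}$ and $Y_w^{s,i}$ be produced by
\eqref{eq:algorithm} with the same indices, except that the gradient step is
skipped whenever $(w,K_w^{s+1})=i$. Fix $w$ and $s$. For every $i$ but one, agent
$w$ applies the same $1$-Lipschitz map in the original run and in run $i$. For
the remaining $i$, it moves by at most $\eta L$ in the original run and stays
put in run $i$. Hence $\delta_v^s:=\sum_i\|X_v^s-X_v^{s,i}\|$ satisfies
\[
 \delta_v^{s+1}\le\sum_wP_{vw}\sum_i\|Y_w^s-Y_w^{s,i}\|
 \le\sum_wP_{vw}(\delta_w^s+\eta L),
\]
and $\delta_v^s\le\eta L(s-1)$ by induction. The function
$\phi_i:=r-\ell(\,\cdot\,,Z_i)$ is $2L$-Lipschitz, and $\E\,\phi_i(X_v^{s,i})=0$
because run $i$ is independent of $Z_i$. Therefore
\[
 \E[r(X_v^s)-R(X_v^s)]
 =\frac1{nm}\sum_i\E[\phi_i(X_v^s)-\phi_i(X_v^{s,i})]
 \le\frac{2L\,\E\,\delta_v^s}{nm}\le\frac{2\eta L^2(s-1)}{nm}.
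 \tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:gennonsmooth}}
\label{app:gennonsmooth}

Taking $x=0$ in \eqref{eq:step} and using Assumption \ref{ass}(a) gives
$\|Y_w^s\|^2\le\|X_w^s\|^2+\eta^2L^2+2\eta(B-C)$. Averaging does not increase the
largest norm, so $\|X_v^s\|\le A_s$ by induction. The losses are uniformly
bounded on this ball, and the symmetrisation inequality
\citep[Lemma 26.2]{SB14} states that
\[
 \E\sup_{\|x\|\le A_s}\big(r(x)-R(x)\big)
 \le2\,\E\sup_{\|x\|\le A_s}\frac1{nm}\sum_{i\in V\times[m]}\varepsilon_i\ell(x,Z_i).
\]
By Assumption \ref{ass}(b), the right side is at most $2DA_s/\sqrt{nm}$. \qed

\subsection{Proof of Theorems \ref{thm:smooth} and \ref{thm:nonsmooth}}
\label{app:test}

For Theorem \ref{thm:smooth}, take $W^s=X_v^{s+1}$ in \eqref{eq:split} and apply
Lemmas \ref{lem:gensmooth} and \ref{lem:optsmooth}, noting that
$\frac1t\sum_{s=1}^t2s=t+1$. For Theorem \ref{thm:nonsmooth}, take $W^s=X_v^s$ and
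apply Lemmas \ref{lem:gennonsmooth} and \ref{lem:optnonsmooth}, noting that
$A_s\le A_t$. \qed

\section{Proofs of Optimisation Error Bounds}
\label{app:opt}

The first two subsections do not use smoothness, and they serve both lemmas.

\subsection{Regret}

The squared norm is convex and $P$ is doubly stochastic, so
$\sum_v\|X_v^{s+1}-x\|^2\le\sum_w\|Y_w^s-x\|^2$. The sum of \eqref{eq:step} over
$w\in V$ and $s\le t$ therefore telescopes: on every sample path and for every
$x$,
\[
 \sum_{s=1}^t\sum_w\Big(f_w^s(X_w^s)-\frac\eta2\|g_w^s\|^2-f_w^s(x)\Big)
 \le\frac{n\|x\|^2}{2\eta}.
\]
Taking $x=X^\star$ and using \eqref{eq:sampling}, we obtain
\begin{equation}
\label{eq:regret}
 \frac1t\sum_{s=1}^t\E[Q^s-R(X^\star)]\le\frac{G^2}{2\eta t},
 \qquad\text{where}\quad
 Q^s:=\frac1n\sum_w\Big(f_w^s(X_w^s)-\frac\eta2\|g_w^s\|^2\Big).
\end{equation}

\subsection{Disagreement}
\label{app:network}

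Unrolling \eqref{eq:algorithm} gives
$X_u^s=-\eta\sum_{k=1}^{s-1}\sum_jP_{uj}^kg_j^{s-k}$. The entries of $P_u^k-P_w^k$
sum to zero, so in the difference $X_u^s-X_w^s$ we may replace $g_j^{s-k}$ by
$g_j^{s-k}-c^{s-k}$. Then \eqref{eq:kappa} yields
\begin{equation}
\label{eq:disagreement}
 \E\|X_u^s-X_w^s\|\le\eta\kappa\sum_{k=1}^{s-1}\|P_u^k-P_w^k\|_1\le\eta\kappa(\tau-2).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Write $\lambda=\sigma_2(P)$, $J=\frac1n\mathbf{1}\mathbf{1}^\top$, and
$a_k=\sqrt n\lambda^k$. Each row of $P^k-J=(P-J)^k$ has Euclidean norm at most
$\lambda^k$, hence $\ell_1$ norm at most $a_k$. The rows of $P^k$ are probability
vectors, so $\|P_u^k-P_w^k\|_1\le2\min\{1,a_k\}$ for $k\ge1$. As $a_0\ge1$ and
$a_k-a_{k+1}=(1-\lambda)a_k$, comparison with the integral of a non-increasing
function gives
\[
 \tau\le2\sum_{k\ge0}\min\{1,a_k\}
 \le\frac2{1-\lambda}\sum_{k\ge0}\int_{a_{k+1}}^{a_k}\min\Big\{1,\frac1y\Big\}\,dy
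 =\frac{2(1+\log\sqrt n)}{1-\lambda}.\qedhere
\]
\end{proof}

\subsection{Convex and Smooth}
\label{app:optsmooth}

\begin{proof}[Proof of Lemma \ref{lem:optsmooth}]
Smoothness and $\eta\beta\le1$ give
\[
 f_w^s(Y_w^s)\le f_w^s(X_w^s)-\eta\|g_w^s\|^2+\frac{\beta\eta^2}2\|g_w^s\|^2
 \le f_w^s(X_w^s)-\frac\eta2\|g_w^s\|^2 ,
\]
so that $\frac1n\sum_wf_w^s(Y_w^s)\le Q^s$. Now let
\[
 U:=\sum_uP_{vu}X_u^s-\eta c^s
\]
be the point that agent $v$ would reach if every gradient at step $s$ were equal
to $c^s$. It is $\F_s$-measurable, and
\[
 X_v^{s+1}-U=-\eta\sum_uP_{vu}(g_u^s-c^s),\qquad
 U-Y_w^s=\sum_uP_{vu}(X_u^s-X_w^s)+\eta(g_w^s-c^s).
\]
By \eqref{eq:kappa} and \eqref{eq:disagreement}, these vectors have expected
norms at most $\eta\kappa$ and $\eta\kappa(\tau-1)$. Applying Lipschitz
continuity, then \eqref{eq:sampling}, then Lipschitz continuity again,
\begin{align*}
 \E R(X_v^{s+1})&\le\E R(U)+\eta\kappa L
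 =\frac1n\sum_w\E f_w^s(U)+\eta\kappa L\\
 &\le\frac1n\sum_w\E f_w^s(Y_w^s)+\eta\kappa L\tau
 \le\E\,Q^s+\eta\kappa L\tau .
\end{align*}
Average over $s$ and apply \eqref{eq:regret}.
\end{proof}

\subsection{Convex and Lipschitz}
\label{app:optnonsmooth}

\begin{proof}[Proof of Lemma \ref{lem:optnonsmooth}]
By \eqref{eq:sampling}, and by \eqref{eq:disagreement} with $\kappa=L$,
\[
 \E R(X_v^s)=\frac1n\sum_w\E f_w^s(X_v^s)
 \le\frac1n\sum_w\E f_w^s(X_w^s)+\eta L^2(\tau-2)
 \le\E\,Q^s+\eta L^2\tau ,
\]
where the last step uses $\|g_w^s\|\le L$. Average over $s$ and apply
\eqref{eq:regret}.
\end{proof}

\section{Eigenvalues of Non-Normal Communication Matrices}
\label{app:example}

We show that Corollary \ref{cor:original} fails for general $P$ if $\sigma_2(P)$
is read as the second largest modulus of an eigenvalue. For all large $n$,
\citet[Section 3]{MS20} construct a doubly stochastic $P$ whose non-trivial
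eigenvalues all vanish and for which $P_{11}\ge1-n^{-1/2}$. Use this matrix on
the complete graph, with $m=d=1$, $\eta=n^{-1/2}$, and $t=n$. Let $Z$ be a uniform
sign and let $\ell(x,z)=h(x-z)$, where $h\in C^1$ equals $y^2/2$ for $|y|\le2$ and
is affine on either side. The hypotheses hold with $L=2$, $\beta=G=1$,
$\sigma=\kappa=4$, and $\rho=\eta/(1-\eta)$, so the bound would be
$O(\log n/\sqrt n)$.

The iterates stay in $[-1,1]$, where $r(x)-r(x^\star)=x^2/2$, and they equal
\[
 X_v^{s+1}=\eta\sum_{k=1}^s(1-\eta)^{k-1}\sum_wP_{vw}^kZ_{w,1}.
\]
Since $(P^k)_{11}\ge(1-\eta)^k$, the coefficient of $Z_{1,1}$ in $X_1^{s+1}$ is at
least $\frac{1-\eta}{2-\eta}\big(1-(1-\eta)^{2s}\big)$. The average of this
quantity over $s\le n$ tends to $1/2$. As the signs are independent, the Test
Error at node $1$ is at least $1/8-o(1)$.

\end{document}
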